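# Sample complexity of stationary points in nonsmooth stochastic optimization and applications to smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Zhang (Math. Program. 119:371–401, 2009) proved that stationary points of smoothed sample average approximations accumulate at weak stationary points of the true problem. We ask what an arbitrary method can achieve with the same sample, for 1-Lipschitz integrands on a bounded convex set. No estimator makes the stationarity residual tend to zero for all such problems, even in one variable with a convex piecewise linear true objective. To come within a fixed small distance of an $\eta$-stationary point in $m$ variables, order $m/\eta^2$ samples are necessary and sufficient. For a convex univariate objective and a small distance $\delta$, the exact order is $\eta^{-2}+\eta^{-1}\log\log(1/\delta)$. For fixed small $\eta$, the order is $\log\log(1/\delta)$ both for general univariate objectives and for weakly convex objectives of fixed dimension and modulus. In these two classes, smoothed problems whose integrands have $1/\epsilon_N$-Lipschitz gradients can be solved to vanishing worst-case residual from $N$ samples if and only if $\log\log(1/\epsilon_N)=o(N)$.

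**Keywords** Sample complexity · Stationary points · Smoothing method · Sample average approximation · Minimax lower bound

**Mathematics Subject Classification (2000)** 90C15 · 49J52 · 62C20

## 1 Introduction

We study the stochastic program

$$\min_{x\in\mathcal X}\ F(x):=\mathbb E[f(x,\xi)],\tag{1.1}$$

where $\mathcal X\subset\mathbb R^m$ is convex and compact, and $f(\cdot,\xi)$ is Lipschitz continuous but possibly nonconvex and nonsmooth. The distribution of $\xi$ is known only through an independent identically distributed sample $\xi^1,\dots,\xi^N$.

Building on [1], Xu and Zhang [16] replace $f$ by a smoothing $\hat f$ with parameter $\epsilon$. This gives the smoothed problem

$$\min_{x\in\mathcal X}\ \mathbb E[\hat f(x,\xi,\epsilon)]\tag{1.2}$$

and its sample average approximation (SAA)

$$\min_{x\in\mathcal X}\ \frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon).\tag{1.3}$$

For a gradient consistent smoothing and any $\epsilon_N\to0$, they show that stationary points of (1.3) accumulate at weak stationary points of (1.1). Their result leaves three questions. Can the computed point itself be made nearly stationary? How many samples are needed to get close to a nearly stationary point? How small may $\epsilon$ be before the sample no longer suffices to solve (1.2)?

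Later work has mostly examined the SAA itself. Uniform laws of large numbers hold for enlarged subdifferentials [12]. Tian and Royset showed that they fail without the enlargement [13], and that they hold again under separability or definability conditions [14]. A failure of the SAA does not, however, exclude a better estimator. Indeed, for convex integrands, Areces, Duchi and Sommers [2] construct an estimator whose residual tends to zero.

Complexity theory offers partial answers. Dimension-free guarantees are known for weakly convex problems [5] and for the weaker notion of Goldstein stationarity [17]. Kornowski and Shamir [10] proved that approaching an approximately stationary point can take exponentially many calls to a local oracle. That bound does not apply here, because each sample reveals a whole function and computation is free. Foster et al. [8] studied this distinction for smooth convex problems.

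Our lower bounds hold for every estimator and for the weak stationarity of [16]. Our upper bounds hold for Clarke stationarity. For 1-Lipschitz integrands, feasible sets in a ball of radius 2, and small $\delta$ and $\eta$, the results are as follows.

1. The residual cannot be estimated to zero. This fails even on a family with $F(x)=\frac45|x-\theta|+\text{const}$, so the convexity in [2] cannot be moved from $f$ to $F$ (Theorem 3.1).
2. Coming within distance $\delta$ of an $\eta$-stationary point takes at least order $m/\eta^2$ samples. A global minimizer of (1.3) with small $\epsilon$ attains this up to a factor $\log(1/\delta)$ (Theorems 3.3 and 4.1).
3. For convex univariate $F$, the exact order is $\eta^{-2}+\eta^{-1}\log\log(1/\delta)$ (Theorem 4.3).
4. For fixed $\eta$, the order is $\log\log(1/\delta)$ for arbitrary univariate $F$, and for weakly convex $F$ of fixed dimension and modulus (Theorems 3.2, 4.2 and 4.4). In these classes we obtain the sharp condition on the smoothing parameter (Theorem 5.1).

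One case is not settled. For general nonconvex $F$ with $m\ge2$, our bounds place the dependence on $\delta$ between $\log\log(1/\delta)$ and $\log(1/\delta)$. The upper bounds count samples only, and we make no claim about running time.

Section 2 fixes the definitions. Section 3 proves the lower bounds and Sect. 4 constructs the estimators. Section 5 applies the results to smoothing and to sharp minimizers.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $d(x,\mathcal D)$ for the distance to a set, $\partial$ for the Clarke generalized gradient [4], and $\mathcal N_{\mathcal X}$ for the normal cone. Expectations of sets are Aumann integrals. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Throughout,

$$0<\delta\le\tfrac1{20},\qquad 0<\eta\le\tfrac1{200},\qquad \Lambda(\delta):=\log\log(1/\delta)>1.$$

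### 2.1 Residuals and sample complexity

Let $\mathcal P_m$ be the class of problems (1.1) in which $\mathcal X\subset B(0,2)$ is nonempty, convex and compact, and $f$ is integrable in $\xi$ and 1-Lipschitz in $x\in\mathbb R^m$. For $\rho\ge0$, let $\mathcal C_m(\rho)$ be the subclass in which $F+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal X$. Put $\mathcal C_m:=\mathcal C_m(0)$. These conditions concern $F$ only, and the integrands may be nonconvex.

The residual and the weak residual at $x\in\mathcal X$ are

$$R(x):=d\big(0,\partial F(x)+\mathcal N_{\mathcal X}(x)\big),\qquad R^{\rm w}(x):=d\big(0,\mathbb E[\partial_xf(x,\xi)]+\mathcal N_{\mathcal X}(x)\big).$$

By [4, Theorem 2.7.2], $R^{\rm w}\le R$. Let $S_\eta:=\{R\le\eta\}$ and $S^{\rm w}_\eta:=\{R^{\rm w}\le\eta\}$. The zeros of $R^{\rm w}$ are the weak stationary points of [16].

**Definition 2.1** An *estimator* is a measurable, possibly randomized, rule that returns a point $\hat x\in\mathcal X$ from $f$, $\mathcal X$ and the sample. For a class $\mathcal Q$, the *sample complexity* $n(\mathcal Q;\delta,\eta)$ is the least $N$ for which some estimator satisfies

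$$\operatorname{Prob}\{d(\hat x,S_\eta)\le\delta\}\ge\tfrac34$$

on every problem in $\mathcal Q$. Replacing $S_\eta$ by $S_\eta^{\rm w}$ defines $n^{\rm w}\le n$.

We repeatedly use the following consequence of the sum rule, familiar from Ekeland's principle [6]:

$$z\text{ locally minimizes }F+\eta\|\cdot-x_0\|\text{ on }\mathcal X\quad\Longrightarrow\quad z\in S_\eta.\tag{2.4}$$

### 2.2 Two probabilistic estimates

Put $F_N:=\frac1N\sum_if(\cdot,\xi^i)$ and $\Delta_N:=F_N-F$.

**Lemma 2.1** *Let $f$ be 1-Lipschitz on $\mathcal X\subset B(0,2)$ and fix $x_0\in\mathcal X$. For $r,u>0$, with probability at least $1-2e^{-u}$,*

$$\sup_{x\in\mathcal X\cap B(x_0,r)}|\Delta_N(x)-\Delta_N(x_0)|\le Cr\sqrt{(m+u)/N}.\tag{2.5}$$

*If $\alpha\in(0,1)$ and $N\ge C\tau^{-2}(m+\Lambda(\delta)+\log(1/\alpha))$, then with probability at least $1-\alpha$,*

$$|\Delta_N(x)-\Delta_N(x_0)|\le\tau\max\{\|x-x_0\|,\delta\}\quad\text{for all }x\in\mathcal X.\tag{2.6}$$

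*Proof* By Hoeffding's inequality, $\Delta_N(x)-\Delta_N(y)$ has sub-Gaussian norm at most $C\|x-y\|/\sqrt N$. A subset of a ball of radius $r$ has a $t$-net of at most $(3r/t)^m$ points for $t\le r$. The tail form of Dudley's inequality [15, Theorem 8.1.6] gives (2.5). For (2.6), take a union bound over the at most $C\log(1/\delta)$ radii $r=2^j\delta\le8$, $j\ge0$. □

**Lemma 2.2** *Let $P_1,\dots,P_M$, $M\ge2$, have densities with respect to a law $P_0$ whose second moments are at most $1+b^2$. Choose $j$ uniformly and draw $N$ samples from $P_j$. If $Nb^2\le\frac1{10}\log M$, every guess $\hat\jmath$ is correct with probability less than $0.74$.*

*Proof* Two applications of the Cauchy–Schwarz inequality bound this probability by

$$\frac1M\sum_j(1+b^2)^{N/2}\,P_0^N\{\hat\jmath=j\}^{1/2}\le(1+b^2)^{N/2}M^{-1/2}\le 2^{-0.45}<0.74.\qquad\square$$

## 3 Lower bounds

All our nonlinear examples use one construction, in which each sample shows most of the binary digits of the minimizer. Random bits also drive the examples of [13], where they create spurious stationary points of the SAA. Here they hide the true one from every estimator.

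**Example 3.1** Write $t_1,t_2,\dots$ for the binary digits of $t\in[0,1)$, using the terminating expansion when there are two. Let $\xi\in\{0,1,*\}^{\mathbb N}$, where $*$ marks an erased digit. Let $j_1<j_2<\cdots$ be the positions with $\xi_j\ne*$ and $\xi_j\ne t_j$. Define

$$\varphi(t,\xi):=\frac89\sum_{l\ge1}\Big(-\frac19\Big)^{l-1}(t_{j_l}-\xi_{j_l}),\qquad \phi(s,\xi):=\int_0^s\varphi(t,\xi)\,dt,\tag{3.7}$$

with $\varphi:=-\frac45$ for $t<0$ and $\varphi:=\frac45$ for $t\ge1$. Since $|\varphi|\le1$, the function $\phi$ is 1-Lipschitz.

For $\theta\in(0,1)$, let $P_\theta$ be the law under which, independently for each $j$, $\xi_j=*$ with probability $\frac1{10}$ and $\xi_j=\theta_j$ otherwise. For $\kappa\in(0,1]$, let $P_{\theta,\kappa}$ draw from $P_\theta$ with probability $\kappa$, and otherwise return the blank sequence $(*,*,\dots)$.

**Proposition 3.1** *Under $P_{\theta,\kappa}$, the function $\mathbb E[\phi(\cdot,\xi)]$ is convex on $\mathbb R$ and equals $\frac45\kappa(|s-\theta|-\theta)$ on $[0,1]$. Moreover, for $s\in[0,1]\setminus\{\theta\}$,*

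$$\operatorname{sign}(s-\theta)\,v\ge\tfrac25\kappa\quad\text{for all }v\in\mathbb E[\partial_s\phi(s,\xi)]+\mathcal N_{[0,1]}(s).\tag{3.8}$$

*Proof* First let $\kappa=1$ and $t\in[0,1)\setminus\{\theta\}$. Let $i_1<i_2<\cdots$ be the positions where $t$ and $\theta$ differ, and let $\beta_l$ indicate that position $i_l$ is not erased. Then

$$\varphi(t,\xi)=\frac89\sum_l\beta_l\,(t_{i_l}-\theta_{i_l})\prod_{k<l}\Big(-\frac19\Big)^{\beta_k}.$$

Each factor in the product has mean $\frac1{10}-\frac9{10}\cdot\frac19=0$. By independence and bounded convergence, only the first term contributes to the expectation. Hence $\mathbb E\varphi(t,\xi)=\frac45\operatorname{sign}(t-\theta)$. The blank sequence has $\varphi=0$ on $[0,1)$, so the first assertion follows for every $\kappa$.

If $\beta_1=1$, then $\operatorname{sign}(t-\theta)\varphi(t,\xi)\ge\frac89(1-\frac18)=\frac79$. Cover a neighborhood of $s$ by at most two dyadic intervals that lie on the same side of $\theta$ as $s$. On each such interval inside $[0,1)$, the position $i_1$ is constant. With $P_\theta$-probability at least $\frac45$, neither of these positions is erased. In that case $\operatorname{sign}(s-\theta)\,\partial_s\phi(s,\xi)\subset[\frac79,1]$.

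Every element of $\operatorname{sign}(s-\theta)\,\mathbb E[\partial_s\phi]$ is therefore at least $\frac45\cdot\frac79-\frac15>\frac25$ under $P_\theta$. The blank sequence and the normal cone contribute terms of the same sign, or zero. This proves (3.8). □

With $f=\phi$ and $\mathcal X=[0,1]$, the true problem is very well behaved. Its objective is convex and piecewise linear. Its only weak stationary point is $\theta$, and the weak optimality system is metrically regular there.

**Theorem 3.1** *Let $f=\phi$ and $\mathcal X=[0,1]$, and let $\{\hat x_N\}$ be any sequence of estimators. For Lebesgue almost every $\theta$, with probability one under $P_\theta$,*

$$R(\hat x_N)\ge R^{\rm w}(\hat x_N)\ge\tfrac25\qquad\text{for every }N.$$

*Proof* Draw $\theta$ uniformly and fix $N$. Almost surely, infinitely many positions are erased in all $N$ samples. Given the sample, the digits of $\theta$ in these positions are independent and uniform. The conditional law of $\theta$ thus has no atoms, and $\operatorname{Prob}\{\hat x_N=\theta\}=0$. A union over $N$, Fubini's theorem and (3.8) finish the proof. □

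The same argument has a quantitative form.

**Lemma 3.1** *If $N\le\Lambda(\delta)/(50\kappa)$, then for every estimator there is $\theta$ such that $\operatorname{Prob}\{|\hat x-\theta|\le\delta\}<\frac34$ under $P_{\theta,\kappa}$.*

*Proof* Let $D$ be the largest integer with $2^{-D}>2\delta$. Then $D\ge3$ and $\log(1/\delta)\le(D+2)\log2\le D^2$, so $\Lambda(\delta)\le2\log D$. Draw $\theta$ uniformly from the midpoints of the $2^D$ dyadic intervals of length $2^{-D}$ in $[0,1)$.

Let $N'$ be the number of samples that are not blank. By Markov's inequality, $N'\le10\kappa N$ with probability at least $0.9$, and in that case $10^{N'}\le D$.

Let $h$ be the number of positions among the first $D$ that are erased in every sample. Given the sample, $\theta$ is uniform on $2^h$ midpoints, and at most one of them is within $\delta$ of $\hat x$. Since

$$\mathbb E[2^{-h}\mid N']=\big(1-\tfrac12 10^{-N'}\big)^D,$$

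the average probability of success is at most $0.1+e^{-1/2}<\frac34$. □

**Theorem 3.2** *For every $m\ge1$,*

$$n^{\rm w}(\mathcal C_m;\delta,\eta)\ge c\Big(\frac1{\eta^2}+\frac{\Lambda(\delta)}{\eta}\Big).$$

*Proof* By taking $\mathcal X=[0,1]\times\{0\}$, we may assume $m=1$. With $f=\phi$ and $\kappa=3\eta$, (3.8) gives $S_\eta^{\rm w}=\{\theta\}$. Lemma 3.1 then yields the second term.

For the first term, take $f(x,\xi)=\xi x$ with $\xi\in\{-1,1\}$ and $\mathbb E\xi=\pm2\eta$. The set $S_\eta^{\rm w}$ is $\{0\}$ or $\{1\}$ according to the sign. Apply Lemma 2.2 with $M=2$ and $b=2\eta$. □

We next use the hidden point to hide a direction. The objective below is a cone with a narrow descending channel, adapted from [10]. The channel is concealed among random ones indexed by a packing of the sphere, as in [7]. A gradient at the apex would reveal the true channel, so we place the apex at a point that cannot be found.

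**Theorem 3.3** *For every $m\ge1$, $\ n^{\rm w}(\mathcal P_m;\delta,\eta)\ge c\,m/\eta^2$.*

*Proof* By Theorem 3.2, we may assume $m\ge2$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{m-1}$ and let $\mathcal X=[0,1]\times B(0,1)$.

*Step 1: the integrand.* Choose a set $\mathcal A$ of $M=2^p$ unit vectors in $\mathbb R^{m-1}$, with $p\ge\max\{1,cm\}$ and pairwise inner products at most $\frac18$. Normalized random sign vectors provide such a set for large $m$, and two opposite vectors suffice for bounded $m$. For distinct elements,

$$\|a+a'\|\le\tfrac32.\tag{3.9}$$

Fix $N$. Divide the first $D$ digit positions into $p$ blocks. Take the blocks so long that, with probability at least $0.99$, each contains a position erased in all of $N$ samples from $P_\theta$.

For $s\in[0,1)$, the parities of the digits of $s$ in the $p$ blocks index an element $a(s)\in\mathcal A$. It is constant on each dyadic interval of length $2^{-D}$.

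Put $r:=2^{-D}/60$. Choose $C^1$ functions $\chi$ and $q$ on $\mathbb R$, both with derivatives in $[0,1]$, such that

$$|\chi|\le17r,\quad\chi'=1\text{ on }[-16r,16r],\qquad q=0\text{ on }(-\infty,0],\quad q'=1\text{ on }[2r,\infty).$$

Define

$$\Theta(s,y):=\sin^2(\pi2^Ds)\,\chi(\langle a(s),y\rangle),\qquad\psi_a(y):=q\big(\langle a,y\rangle-\tfrac34\|y\|\big),$$

with $\Theta:=0$ for $s\notin[0,1)$. Both functions are $C^1$, and

$$|\partial_s\Theta|\le1,\qquad\|\nabla_y\Theta\|\le1,\qquad\|\nabla\psi_a\|\le\tfrac74,\qquad\nabla\psi_a(0)=0.$$

By (3.9), at most one $\nabla\psi_a$ is nonzero at any point.

A sample consists of a digit sequence $\xi$ and signs $\zeta=(\zeta_a)_{a\in\mathcal A}$. With $\gamma:=3\eta$, let

$$f(x,\xi,\zeta):=\tfrac12\phi(s,\xi)+\gamma\|y\|-2\gamma\,\Theta(s,y)-\tfrac14\sum_{a\in\mathcal A}\zeta_a\psi_a(y).\tag{3.10}$$

The Lipschitz constants in $s$ and $y$ are at most $\frac12+2\gamma$ and $\frac7{16}+3\gamma$. Hence $f$ is 1-Lipschitz.

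Let $\theta$ be the midpoint of a dyadic interval of length $2^{-D}$, and put $a^*:=a(\theta)$. Draw $\xi$ from $P_\theta$. Independently, draw independent signs with $\mathbb E\zeta_{a^*}=32\gamma$ and $\mathbb E\zeta_a=0$ for $a\ne a^*$.

*Step 2: the stationary points.* We claim that

$$S_\eta^{\rm w}\subset\{(s,y):\|y\|=1,\ \langle a^*,y\rangle\ge\tfrac78\}.\tag{3.11}$$

Let $(v_s,v_y)\in\mathbb E[\partial_xf]+\mathcal N_{\mathcal X}(s,y)$. If $s\ne\theta$, then (3.8) gives $|v_s|\ge\frac15-2\gamma>\eta$.

If $s=\theta$, then

$$v_y=\gamma\big[(1+6\lambda+\nu)e-(8\lambda+2\lambda')a^*\big].$$

Here $e$ is a subgradient of the norm at $y$, and

$$\lambda:=q'\big(\langle a^*,y\rangle-\tfrac34\|y\|\big),\qquad\lambda':=\chi'(\langle a^*,y\rangle).$$

The multiplier $\nu\ge0$ vanishes unless $\|y\|=1$.

Suppose that $\langle a^*,y\rangle<\frac78\|y\|$. Then $e$ is a unit vector with $\langle a^*,e\rangle<\frac78$. Its distance from the ray $\mathbb R_+a^*$ is at least $\sqrt{15}/8$. Thus $\|v_y\|\ge\gamma\sqrt{15}/8>\eta$.

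Suppose instead that $\langle a^*,y\rangle\ge\frac78\|y\|$ and $\|y\|<1$. Then $\lambda=1$ if $\|y\|\ge16r$, and $\lambda'=1$ otherwise. Therefore

$$\langle a^*,v_y\rangle\le\gamma(1-2\lambda-2\lambda')\le-\gamma.$$

This proves (3.11).

*Step 3: reduction to testing.* Suppose that $\hat x=(\hat s,\hat y)$ is within $\delta$ of $S_\eta^{\rm w}$. By (3.9) and (3.11),

$$\langle a^*,\hat y\rangle\ge\tfrac78-\tfrac1{20},\qquad\langle a,\hat y\rangle\le\tfrac58+\tfrac1{20}\quad(a\ne a^*).$$

So $\hat x$ identifies $a^*$.

Now draw $\theta$ uniformly from the midpoints. If every block has a position erased in all samples, then $a^*$ is uniform given the digit data, and only the signs carry information about it. Relative to fair signs, their density has second moment $1+(32\gamma)^2$.

By Lemma 2.2, the average probability of success is less than $0.01+0.74$ whenever $N(96\eta)^2\le\frac1{10}\log M$. Since $\log M\ge cm$, the theorem follows. □

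**Remark 3.1** Theorem 3.3 holds already at $\delta=\frac1{20}$. The dimension-free guarantees of [5,17] therefore have no counterpart for approaching stationary points of general Lipschitz programs, even with unlimited computation.

## 4 Estimation of stationary points

We begin with the general class. For fixed $\delta$, the next theorem shows that the smoothed SAA attains the bound of Theorem 3.3.

**Theorem 4.1** *Consider a problem in $\mathcal P_m$. Suppose that $|\hat f(\cdot,\cdot,\epsilon)-f|\le\epsilon\le\eta\delta/8$, and let $x_N$ be a global minimizer of (1.3). If $N\ge Cm\eta^{-2}\log(1/\delta)$, then $d(x_N,S_\eta)\le\delta$ with probability at least $\frac45$. In particular,*

$$c\,\frac m{\eta^2}\le n^{\rm w}(\mathcal P_m;\delta,\eta)\le n(\mathcal P_m;\delta,\eta)\le C\,\frac{m\log(1/\delta)}{\eta^2}.$$

*Proof* Take a $\delta$-net of $\mathcal X$ with at most $(5/\delta)^m$ points. Apply (2.5) at each of them, with $r=2\delta$ and $u=m\log(5/\delta)+3$. With probability at least $\frac45$, we obtain $|\Delta_N(x)-\Delta_N(y)|\le\eta\delta/2$ for all $x,y\in\mathcal X$ with $\|x-y\|\le\delta$.

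On this event, $F\ge F(x_N)-\frac34\eta\delta$ on $\mathcal X\cap B(x_N,\delta)$. A minimizer of $F+\eta\|\cdot-x_N\|$ over that set is therefore within $\frac34\delta$ of $x_N$. By (2.4), it belongs to $S_\eta$. □

We now turn to small $\delta$, starting with one variable. Divide the interval $\mathcal X$, assumed nondegenerate, by equally spaced nodes $x_0<\dots<x_M$, where $M=\lceil4/\delta\rceil$. Put

$$g_i(\xi):=\frac{f(x_i,\xi)-f(x_{i-1},\xi)}{x_i-x_{i-1}}\quad(1\le i\le M),\qquad g_0:=-1,\qquad g_{M+1}:=1,$$

and let $\mu_i:=\mathbb Eg_i$. Call node $i$ *$\eta$-good* if $\mu_i\le\eta$ and $\mu_{i+1}\ge-\eta$.

An $\eta$-good node is within $\delta$ of $S_\eta$. Indeed, the function $F+\eta|\cdot-x_i|$ is at least as large at the neighboring nodes as at $x_i$. It therefore has a local minimizer on $\mathcal X$ within one grid step, and (2.4) applies. This argument is valid for every positive tolerance.

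**Theorem 4.2** *For every problem in $\mathcal P_1$, one estimator using $C\eta^{-2}\Lambda(\delta)$ samples comes within $\delta$ of $S_\eta$ with probability at least $\frac45$.*

*Proof* Bisection on the exact signs of the $\mu_i$, started from the indices $0$ and $M+1$, inspects at most $\lceil\log_2(M+1)\rceil$ indices. These indices do not depend on the sample. By Hoeffding's inequality, with probability at least $\frac45$, all the corresponding sample means $\hat\mu_i$ have error at most $\eta/2$.

Run bisection on the sample means, and stop at $x_i$ if $|\hat\mu_i|\le\eta/2$. On the above event, the procedure follows the exact bisection until it stops.

If it stops early, then $|\mu_i|\le\eta$. Lebourg's mean value theorem [4, Theorem 2.3.7] then gives a point of $S_\eta$ in $(x_{i-1},x_i)$. Otherwise it ends at a node with $\mu_i<0<\mu_{i+1}$, which is $\eta$-good. □

For convex $F$, the factor $\eta^{-2}$ in front of $\Lambda(\delta)$ can be reduced to $\eta^{-1}$. As in probabilistic bisection [3,9], we maintain weights on the nodes. We update them at all scales at once, through a Hilbert transform.

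Let $F$ be convex, so that the $\mu_i$ are nondecreasing. The $\eta$-good nodes form a nonempty block $J$ of consecutive indices. We have $\mu_i<-\eta$ to the left of $J$ and $\mu_i>\eta$ to its right.

Given a positive probability vector $\pi=(\pi_0,\dots,\pi_M)$, divide $[0,1)$ into consecutive half-open intervals $I_i$ of lengths $\pi_i$. Given signs $G_0,\dots,G_M$, let $G$ be the step function equal to $G_i$ on $I_i$. Define

$$TG(u):=\text{p.v.}\int_0^1\frac{G(v)}{v-u}\,dv,\qquad\pi_i^+:=\frac{\int_{I_i}e^{TG(u)/3}\,du}{\int_0^1e^{TG(u)/3}\,du}.\tag{4.12}$$

We measure progress by $H(\pi):=-\log\sum_{i\in J}\pi_i$.

**Lemma 4.1** *Fix $\pi$. Suppose that the signs are random, with $\mathbb EG_i\le-\sigma$ to the left of $J$ and $\mathbb EG_i\ge\sigma$ to its right, where $\sigma>0$. Then*

$$\mathbb EH(\pi^+)\le(1-\sigma/3)H(\pi)+4.\tag{4.13}$$

*Proof* We bound the denominator in (4.12) by Zygmund's classical argument for conjugate functions [18]. The function

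$$\Psi(z):=\exp\Big(\frac13\int_0^1\frac{G(v)}{v-z}\,dv\Big)$$

is analytic in the upper half-plane and satisfies $|\arg\Psi|\le\pi/3$, where $\pi$ now denotes the usual constant. Thus $\operatorname{Re}\Psi\ge|\Psi|/2$. Its boundary modulus is $e^{TG/3}$ almost everywhere. The Poisson inequality for the positive harmonic function $\operatorname{Re}\Psi$ gives

$$\int_{\mathbb R}\frac{\operatorname{Re}\Psi(u)}{\pi(1+u^2)}\,du\le\operatorname{Re}\Psi(\mathrm i)\le e^{1/3}.$$

Hence $\int_0^1e^{TG/3}\le4\pi e^{1/3}<e^3$.

Let $I=\bigcup_{i\in J}I_i=[t_-,t_+)$ have length $\ell=e^{-H(\pi)}$. By Jensen's inequality,

$$H(\pi^+)\le H(\pi)+3-\frac1{3\ell}\int_ITG(u)\,du.\tag{4.14}$$

Split the integral defining $TG$ according to whether $v\in I$. The contribution of $v\in I$ to $\ell^{-1}\int_ITG$ is

$$\frac1\ell\int_IG(v)\log\frac{v-t_-}{t_+-v}\,dv,$$

whose modulus is at most $2\log2<3$.

For $u\in I$, the expected contribution of $v\notin I$ to $TG(u)$ is at least

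$$\sigma\int_{[0,1)\setminus I}\frac{dv}{|v-u|}\ge\sigma\Big[\log\Big(1+\frac{t_-}\ell\Big)+\log\Big(1+\frac{1-t_+}\ell\Big)\Big]\ge\sigma\log\frac1\ell.$$

Taking expectations in (4.14) proves (4.13). □

**Theorem 4.3** *For convex univariate objectives,*

$$n^{\rm w}(\mathcal C_1;\delta,\eta)\asymp n(\mathcal C_1;\delta,\eta)\asymp\frac1{\eta^2}+\frac{\log\log(1/\delta)}{\eta}.$$

*The upper bound holds with success probability at least $\frac45$.*

*Proof* The lower bound is Theorem 3.2. For the upper bound, it suffices to find a $3\eta$-good node and then replace $\eta$ by $\eta/3$.

*Step 1: producing the signs.* Take an odd number $b\le\eta^{-2}$ of fresh samples. For each sample $\xi$ and node $i$, draw a random sign with conditional mean $g_i(\xi)$. Let $G_i$ be the majority of the $b$ signs at node $i$.

The mean $\mathbb EG_i$ is an odd increasing function of $\mu_i$. Its derivative at $\mu\in[0,\eta]$ is

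$$b\binom{b-1}{(b-1)/2}2^{1-b}(1-\mu^2)^{(b-1)/2}\ge\sqrt{b/(2e)}\ge\sqrt b/3.$$

Lemma 4.1 therefore applies with $\sigma=\eta\sqrt b/3$.

*Step 2: concentrating the weights.* Start from uniform weights, for which $H\le H_0:=\log(M+1)$. Run stages $j=0,\dots,j^*$, where $j^*$ is the largest integer with $3^{j^*}\eta\le1$. Stage $j$ uses $b=9^j$, and hence $\sigma_j=3^{j-1}\eta$.

By (4.13), each update in stage $j$ satisfies

$$\mathbb EH(\pi^+)-12/\sigma_j\le(1-\sigma_j/3)\big(\mathbb EH(\pi)-12/\sigma_j\big).$$

In stage $0$, perform $\lceil3\sigma_0^{-1}\log H_0\rceil$ updates. They use at most $C\Lambda(\delta)/\eta$ samples and leave $\mathbb EH\le13/\sigma_0$.

In stage $j\ge1$, perform $\lceil12/\sigma_j\rceil$ updates. If $\mathbb EH\le13/\sigma_{j-1}=39/\sigma_j$ at the start, then at the end

$$\mathbb EH\le(12+27e^{-4})/\sigma_j\le13/\sigma_j.$$

This stage uses at most $39\cdot3^j/\eta$ samples, so these stages use at most $C/\eta^2$ in total. Since $\sigma_{j^*}>\frac19$, we finish with $\mathbb EH\le117$.

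*Step 3: selecting a node.* By Markov's inequality, with probability at least $0.9$ the final weight of $J$ is at least the absolute constant $c_0:=e^{-1170}$. List the nodes whose interval $I_i$ contains an integer multiple of $c_0$. The list has bounded length, and on this event it contains an $\eta$-good node.

With $C/\eta^2$ fresh samples, estimate $\mu_i$ and $\mu_{i+1}$ to within $\eta$ for all listed nodes. This succeeds with probability at least $0.9$. Return a listed node with $\hat\mu_i\le2\eta$ and $\hat\mu_{i+1}\ge-2\eta$. On the two events, such a node exists and is $3\eta$-good. □

In several variables, we use convexity to remove one dimension whenever the minimizer cannot be localized further.

**Theorem 4.4** *For every $m\ge1$ and $\rho\ge0$, there is an estimator that comes within $\delta$ of $S_\eta$, with probability at least $\frac45$ on every problem in $\mathcal C_m(\rho)$, and uses at most*

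$$C^m(1+\rho)^2\,\frac{\Lambda(\delta)}{\eta^2}+C\,\frac{m\rho^2}{\eta^4}$$

*samples.*

*Proof* Call $z\in\mathcal X$ an *$\eta$-quasi-minimizer* if $F(y)\ge F(z)-\eta\|y-z\|$ for all $y\in\mathcal X$. Such a point belongs to $S_\eta$ by (2.4). In Steps 1 and 2, assume only that $f$ is 1-Lipschitz on $\mathcal X$ and that $F$ is convex on $\mathcal X$.

Put $\alpha:=1/(10m)$ and $L:=m+\Lambda(\delta)+\log(1/\alpha)$. We prove the following claim by induction on the affine dimension $k$ of $\mathcal X$. With $CL\eta^{-2}\sum_{j<k}144^j$ samples, one can come within $\delta$ of an $\eta$-quasi-minimizer with probability at least $1-k\alpha$. The case $k=0$ is trivial.

*Step 1: localization.* Fix a minimizer $x^*$ of $F$ and put $\tau:=\eta/64$. With $CL/\eta^2$ samples, (2.6) holds at $x_0=x^*$ with probability at least $1-\alpha$. We work on this event.

Starting from $T_0:=\mathcal X$, define

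$$r_j:=\operatorname{diam}T_j,\qquad T_{j+1}:=\Big\{x\in T_j:F_N(x)\le\min_{T_j}F_N+\tau r_j\Big\}.$$

If $x^*\in T_j$ and $r_j>\delta$, then (2.6) gives

$$x^*\in T_{j+1},\qquad F\le F(x^*)+2\tau r_j\quad\text{on }T_{j+1}.$$

Continue as long as the diameter is at least halved. If it falls to $\delta$ or below, return any point of the current set.

Otherwise, we reach an index with $r_{j+1}>r_j/2$. Choose $y_+,y_-\in T_{j+1}$ at distance $r_{j+1}$. Let $\bar y$ be their midpoint, and put $\ell:=\|y_+-\bar y\|$ and $\varepsilon:=2\tau r_j$. Then

$$F(y_\pm),\ F(\bar y)\le F(x^*)+\varepsilon,\qquad4\varepsilon/\ell\le32\tau=\eta/2.\tag{4.15}$$

*Step 2: removing a dimension.* Let $\mathcal X'$ be the intersection of $\mathcal X$ with the hyperplane through $\bar y$ orthogonal to $y_+-y_-$. Its affine dimension is less than $k$.

Put $\nu:=\eta/6$. Apply the induction hypothesis on $\mathcal X'$, with fresh samples, to the integrand $\frac12(f+2\nu\|\cdot-\bar y\|)$ and the tolerance $\eta/12$. The output is within $\delta$ of a $\nu$-quasi-minimizer $z$ of $F+2\nu\|\cdot-\bar y\|$ on $\mathcal X'$.

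Then $z$ is a $3\nu$-quasi-minimizer of $F$ on $\mathcal X'$. Comparing $z$ with $\bar y$ also gives $\nu\|z-\bar y\|\le\varepsilon$.

Let $y\in\mathcal X$ be at distance $s$ from the hyperplane, say on the side of $y_+$. The point $y':=(\ell y+sy_-)/(\ell+s)$ belongs to $\mathcal X'$. Projecting onto the direction space of the hyperplane gives

$$(\ell+s)\|y'-z\|\le\ell\|y-z\|+s\|\bar y-z\|.$$

By convexity,

$$\ell\big(F(y)-F(z)\big)+s\big(F(y_-)-F(z)\big)\ge(\ell+s)\big(F(y')-F(z)\big)\ge-3\nu\ell\|y-z\|-3s\varepsilon.$$

Now $F(y_-)-F(z)\le\varepsilon$ and $s\le\|y-z\|$. Using (4.15), we obtain

$$F(y)-F(z)\ge-(3\nu+4\varepsilon/\ell)\|y-z\|\ge-\eta\|y-z\|.$$

This completes the induction, and proves the theorem for $\rho=0$.

*Step 3: weak convexity.* Let $\rho>0$. By (2.5), a minimizer $x_0$ of $F_N$ based on $Cm\rho^2/\eta^4$ samples satisfies

$$F(x_0)\le\min_{\mathcal X}F+\frac{\eta^2}{32\rho}$$

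with probability at least $0.9$.

The integrand $f+\frac\rho2\|\cdot-x_0\|^2$ is $(1+4\rho)$-Lipschitz on $\mathcal X$, and its expectation is convex there. Rescale it and apply Steps 1 and 2 with fresh samples. With probability at least $0.9$, we come within $\delta$ of an $\frac\eta4$-quasi-minimizer $z$ of $F+\frac\rho2\|\cdot-x_0\|^2$.

For $t:=\|z-x_0\|$, comparison with $x_0$ gives $\frac\rho2t^2\le\frac{\eta^2}{32\rho}+\frac\eta4t$. Hence $\rho t\le\frac34\eta$. The sum rule yields $R(z)\le\frac\eta4+\rho t\le\eta$. □

## 5 Applications

### 5.1 Choice of the smoothing parameter

The natural scale of a smoothing with parameter $\epsilon$ is a gradient Lipschitz constant of order $1/\epsilon$. For a class $\mathcal Q$ and $0<\epsilon\le\frac1{20}$, let $\mathcal Q^\epsilon$ consist of the problems in $\mathcal Q$ whose integrands have $1/\epsilon$-Lipschitz gradients. We regard these as instances of (1.2).

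Define the *minimax residual* $\eta_N(\mathcal Q,\epsilon)$ as the infimum of all $t>0$ for which some estimator using $N$ samples satisfies $\operatorname{Prob}\{R(\hat x)\le t\}\ge\frac34$ on every problem in $\mathcal Q^\epsilon$. This concerns the residual at the returned point itself.

**Theorem 5.1**

(a) *For convex univariate objectives,*

$$\eta_N(\mathcal C_1,\epsilon)\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{\log\log(1/\epsilon)}N\Big\}.$$

(b) *Let $\mathcal Q$ be $\mathcal P_1$, or $\mathcal C_m(\rho)$ with $m$ and $\rho$ fixed. Then*

$$\eta_N(\mathcal Q,\epsilon_N)\to0\quad\Longleftrightarrow\quad\log\log(1/\epsilon_N)=o(N).$$

*Proof* For the lower bounds, smooth Example 3.1 by

$$\hat\phi(s,\xi,\epsilon):=\frac12\int_{-1}^1\phi(s+\epsilon t,\xi)\,dt.$$

This is a smoothing in the sense of [16, Definition 3.1], and its derivative in $s$ is $1/\epsilon$-Lipschitz. Under $P_{\theta,3\eta}$ its expectation is convex. The derivative of the expectation has the sign of $s-\theta$ and modulus at least $\frac{12}5\eta$ whenever $|s-\theta|\ge\epsilon$.

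A residual of at most $\eta$ thus forces $|\hat x-\theta|\le\epsilon$. Lemma 3.1, together with the linear example in the proof of Theorem 3.2, gives the lower bound in (a). The same examples belong to each class in (b), which proves necessity there.

For the upper bounds, apply Theorem 4.2, 4.3 or 4.4 with $\delta=\eta\epsilon$. With probability at least $\frac45$, we obtain $x$ with $\|x-z\|\le\eta\epsilon$ for some $z\in S_\eta$.

Average $\lceil20/\eta^2\rceil$ fresh sample gradients at $x$. The result $\hat g$ satisfies $\|\hat g-\nabla F(x)\|\le\eta$ with probability at least $0.95$. Return $x^+:=\Pi(x-\epsilon\hat g)$, where $\Pi$ is the projection onto $\mathcal X$.

Since $z\in S_\eta$, we have $z=\Pi(z-\epsilon\nabla F(z)+\epsilon v)$ for some $\|v\|\le\eta$. The projection is nonexpansive, so $\|x^+-z\|\le4\eta\epsilon$ and $\|x^+-x\|\le5\eta\epsilon$. Also $(x-x^+)/\epsilon-\hat g\in\mathcal N_{\mathcal X}(x^+)$. Consequently,

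$$R(x^+)\le\|\nabla F(x^+)-\hat g\|+\|x-x^+\|/\epsilon\le11\eta.$$

Finally, $\Lambda(\eta\epsilon)\le\Lambda(\epsilon)+\log(1+\log(1/\eta))$. In (a), the extra term is absorbed by $\eta^{-2}$, and $R\le1$ always holds. In (b), the extra term is a constant for each fixed $\eta$. Both upper bounds follow. □

**Remark 5.1** An arbitrary stationary point of (1.3) can fail much earlier. The following example is a variant of the construction in [13].

Let $M=2^{N+1}$, $\mathcal X=[0,1]$ and $f(x,\xi)=\int_0^x\xi_{\lceil Mt\rceil}\,dt$, where the $\xi_j$ are independent fair bits. Then $F(x)=x/2$. Smooth $f$ as above with $\epsilon=1/(2M)$. With probability at least $1-e^{-2}$, some bit with $1\le j\le M$ is zero in all $N$ samples. The midpoint of its cell is then stationary for (1.3), yet has residual $\frac12$ in (1.2).

For the same $\epsilon$, Theorem 5.1(a) gives a residual of order $N^{-1/2}$. In fact, that rate persists in $\mathcal C_1$ for $\epsilon$ as small as $\exp(-e^{\sqrt N})$.

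### 5.2 Identification of sharp minimizers

Suppose that, for some $\gamma\in(0,\frac45]$ and $x^*\in\mathcal X$,

$$F(x)\ge F(x^*)+\gamma\|x-x^*\|\quad\text{for all }x\in\mathcal X.\tag{5.16}$$

For convex integrands, the SAA recovers such a minimizer exactly from a finite sample [11]. Extensions under structural conditions are given in [14]. Theorem 3.1 shows that no estimator does so for all Lipschitz integrands. The best possible error is nevertheless doubly exponentially small.

**Proposition 5.1** *Consider the problems in $\mathcal P_m$ that satisfy (5.16).*

(a) *If $N\ge C\gamma^{-2}(m+\Lambda(\delta))$, every global minimizer of $F_N$ is within $\delta$ of $x^*$ with probability at least $\frac34$.*

(b) *If $N\le c\Lambda(\delta)/\gamma$, no estimator has this guarantee on all these problems.*

*For fixed $m$ and $\gamma$, the smallest distance that can be guaranteed with probability $\frac34$ is therefore $\exp(-e^{\Theta(N)})$.*

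*Proof* Apply (2.6) with $x_0=x^*$ and $\tau=\gamma/2$. A minimizer $x_N$ of $F_N$ then satisfies

$$\gamma\|x_N-x^*\|\le\tfrac\gamma2\max\{\|x_N-x^*\|,\delta\},$$

which proves (a). For (b), use Example 3.1 with $\kappa=5\gamma/4$ on $[0,1]\times\{0\}$, and apply Lemma 3.1. □
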